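# How Many Global Reductions Can Local Reductions Replace? A Secant Law for Hierarchical Averaging SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical averaging SGD (*Hier-AVG*) uses cheap reductions inside nodes of $S$ learners to lengthen the interval between global reductions over all $P$ learners. Known bounds allow the interval $K$ of plain periodic averaging (*K-AVG*) to be stretched by a factor of about $S$. We determine how far it can be stretched if the error of Hier-AVG must stay within a constant factor of that of K-AVG on every class of near-quadratic, strongly convex problems. For $S=P^\alpha$ and $K\gg\log P$, the sharp threshold is $\sec(\pi\alpha/2)$. Beyond it, stretching by a factor $r$ can multiply the error by $P^{(2/\pi)\arccos(1/r)-\alpha+o(1)}$, and by no more. Thus halving the number of global reductions requires nodes of size $P^{2/3}$, and nodes of bounded size cannot save any fixed fraction. The lower bound holds for every averaging scheme, including adaptive ones with a retuned step size. We also find the exchange rate for small step sizes and for short intervals.

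## 1 Introduction

On large distributed platforms, averaging a model over all learners costs far more than averaging it within one node. K-AVG, or local SGD, reduces this cost by averaging only once every $K$ steps (Zhou and Cong, 2018; Stich, 2019). Hier-AVG averages within nodes every $K_1$ steps and globally every $K_2$ steps (Zhou and Cong, 2019; see also Lin et al., 2020).

In their Theorem 3.6, Zhou and Cong (2019) compare upper bounds for the two methods and find that nodes of size $4$ permit $K_2=1.6K$. Their experiments use $K_2=2K$. Castiglia et al. (2021) and Wang et al. (2022) extended the analysis. For identically distributed data, the drift term of Wang et al. is of order $K_1+K_2/S$, which suggests an exchange rate $K_2/K$ of about $S$.

These bounds describe a problem only by its smoothness constant and noise variance. In practice $K$ is tuned on the problem at hand, and it can be much larger than the bounds allow. On a quadratic with additive noise, for instance, the average iterate does not depend on $K$ at all. The bounds therefore do not say whether a tuned interval can be stretched safely.

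Existing lower bounds do not answer this either. They concern one level of averaging and the worst case over a whole smoothness class (Woodworth et al., 2020, 2021; Glasgow et al., 2022; Patel et al., 2026; Tovmasyan et al., 2026). We know of no earlier lower bound that compares Hier-AVG with K-AVG on the same problem.

Our contributions are the following.

1. In Section 3.2 we bound the error of Hier-AVG by a response function, which measures how much noise reaches the non-quadratic part of the objective in a given time. The same function bounds from below the error of every adaptive averaging scheme.
2. In Section 3.3 we prove the main result: the exchange rate is exactly $\sec(\pi\alpha/2)$.
3. In Section 3.4 we determine the rate for polynomially small step sizes. As the step size grows, it falls through $S,S^{1/3},S^{1/5},\dots$
4. In Section 3.5 we show that an interval $K=o(\log P)$ cannot safely be lengthened by even one step.

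Several ingredients come from earlier work. A kink in the gradient was used to turn noise into bias by Woodworth et al. (2020) and Glasgow et al. (2022). Sadchikov et al. (2024) analyze local SGD by splitting off a quadratic part. Tridiagonal chains are classical in lower bounds (Nesterov, 2004). The stability of analytic extrapolation is studied by Demanet and Townsend (2019) and Trefethen (2020). The exponent $(2/\pi)\arcsin(1/r)$, complementary to ours, appears in Brown and Grabovsky (2024) for completely monotone functions. What is new here is that this extrapolation problem governs the trade between local and global reductions, in both directions.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The parameters are:

- $P\ge2$, the number of learners, and $S$, the number per node, with $S\mid P$;
- $K_1$ and $K_2$, the local and global intervals of Hier-AVG;
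- $K$, the interval of K-AVG;
- $\gamma$, the step size, and $B$, the batch size of each learner.

A *class* of problems on $\mathbb R^d$ is given by $d\times d$ matrices $H\succeq0$ and $\Sigma\succeq0$ and a matrix $C$ with $d$ columns, where $C,\Sigma\ne0$. It consists of all problems satisfying two assumptions.

**Assumption 1.** The objective $F(w)=\frac12w^\top Hw+\psi(w)$ is bounded below by some $F^*$, and
$$\|\nabla\psi(w)-\nabla\psi(w')\|\le\|C(w-w')\|\qquad\text{for all }w,w'.$$

The matrix $C$ records the directions in which $F$ fails to be quadratic.

**Assumption 2.** At every point, the stochastic gradient is unbiased and has covariance $\preceq\Sigma$. All samples are independent and identically distributed.

Put
$$L=\|H\|+\|C\|,\qquad M=\operatorname{tr}\Sigma,\qquad \mu=\lambda_{\min}(H),\qquad A=I-\gamma H.$$
Every problem in the class satisfies Assumptions 1–4 of Zhou and Cong (2019) with these $L$ and $M$. The choice $H=0$, $C=LI$ gives all $L$-smooth objectives that are bounded below. We call a class *stable* if $2\|C\|\le\mu$. Its objectives are then $\mu/2$-strongly convex.

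We will use the noise level $E_0$ and the response function $V$:
$$E_0=\frac{\gamma}{PB}\operatorname{tr}\big((H+\|C\|I)\Sigma\big),\qquad V(n)=\frac{\gamma^2}{B}\sum_{s=0}^{n-1}\|CA^s\Sigma^{1/2}\|_F^2 .$$
Note that
$$\frac{\gamma\|C\|M}{PB}\le E_0\le\frac{\gamma LM}{PB}.\tag{2.1}$$
Finally, for $r\ge1$ let
$$\theta(r)=\frac2\pi\arccos\frac1r .$$

## 3 Main Results

We first describe the algorithms and bound their errors. We then compare Hier-AVG with K-AVG in three regimes.

### 3.1 Hier-AVG and General Averaging Schemes

All learners start at a common point. An *averaging scheme* performs the updates
$$w_{t+1}^i=\sum_{j=1}^PW_t(i,j)\big(w_t^j-\gamma\nabla F(w_t^j)-\gamma\zeta_t^j\big).$$
Here $\zeta_t^j$ is the mini-batch error and $W_t$ is doubly stochastic. The matrix $W_t$ may be random, and may depend on $F$ and on all samples up to and including step $t$.

Let $J$ be the matrix that averages all learners, and $\Pi$ the matrix that averages within nodes. Hier-AVG takes
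$$W_t=\begin{cases}J&\text{if }K_2\mid t+1,\\ \Pi&\text{if }K_1\mid t+1\text{ and }K_2\nmid t+1,\\ I&\text{otherwise.}\end{cases}$$
K-AVG is the case $S=K_1=1$, $K_2=K$.

A node is *active* at step $t$ if a nonzero entry of $W_t$ joins it to another node. The *global frequency* of a scheme is the upper limit, as $T\to\infty$, of the expected fraction of active nodes averaged over $t<T$. For Hier-AVG it is at most $1/K_2$. Communication inside nodes is free.

With $\bar w_t=P^{-1}\sum_jw_t^j$, the *error floor* of a scheme on a problem is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar w_t)\|^2 .$$
This is the long-run value of the first metric of Zhou and Cong (2019). For a given class, $\mathcal E_{\rm Hier}$ and $\mathcal E_K$ denote the suprema of the floors of Hier-AVG and K-AVG over that class.

### 3.2 On the Error Floor of Hier-AVG

**Theorem 3.1.** *Let $L\gamma\le1$.*

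*(a) If $2\|C\|\le\max\{\mu,1/(\gamma K_2)\}$, then on every problem in the class and for every $T$, Hier-AVG satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar w_t)\|^2\le\frac{2(F(\bar w_0)-F^*)}{\gamma T}+E_0+4V(K_1-1)+\frac{4V(K_2-1)}{S}.\tag{3.1}$$

*(b) Every stable class contains a problem, depending only on $(H,C,\Sigma)$, on which every scheme of global frequency at most $\rho$ has floor at least*
$$\frac{(1-n\rho)^4}{72^2}\cdot\frac{V(n)}S\qquad\text{for every integer }1\le n\le1/\rho.\tag{3.2}$$
*It also contains a problem on which every scheme has floor at least $E_0/3$.*

The proof is in Section 5.1. For $H=0$ and $C=LI$ we have $V(n)=L^2\gamma^2Mn/B$, so (3.1) has the order of the bound of Wang et al. (2022) for identical data. The exchange rate $S$ comes from this linear growth of $V$.

In general $V$ can stay small for a long time and then rise steeply, because noise takes time to reach the non-quadratic directions. The question is how steep this rise can be.

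### 3.3 The Exchange Rate Is a Secant

For given $K,K_1,K_2,S,P$, define
$$R=\sup\ \mathcal E_{\rm Hier}/\mathcal E_K .$$
The supremum runs over all stable classes in all dimensions, all $\gamma\le1/L$ and all $B$. Both methods use the same $\gamma$ and $B$.

**Theorem 3.2.** *For every $r>1$ and $\eta>0$ there is a constant $c$ such that the following hold whenever $P\ge c$ and $K\ge c\log P$.*

*(a) If $K_1\le K/2$ and $K_2\le rK$, then*
$$R\le c+\frac{P^{\theta(r)+\eta}}{S}.$$

*(b) For every $\gamma$ and $B$ there is a stable class with $L\gamma\le1$, $d\le c\log P$ and $L/\mu\le c\log P$, and a problem in it with the following property. Every averaging scheme with step size $\gamma'\le1/L$, batch size $B'\le B\gamma'/\gamma$ and global frequency at most $\gamma'/(r\gamma K)$ has floor at least*
$$\frac{P^{\theta(r)-\eta}}{S}\,\mathcal E_K .$$

The proof is in Section 5.2. Taking $\gamma'=\gamma$ and $B'=B$ gives the secant law.

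**Corollary.** *Let $P\to\infty$ with $S=P^{\alpha+o(1)}$, $0\le\alpha<1$, $K/\log P\to\infty$, $K_1\le K/2$ and $K_2/K\to r>1$. Then*
$$R=\begin{cases}O(1)&\text{if }r<\sec(\pi\alpha/2),\\[2pt] P^{\theta(r)-\alpha+o(1)}\to\infty&\text{if }r>\sec(\pi\alpha/2).\end{cases}$$

The thresholds for some values of $r$ are as follows.

| $K_2/K$ | $1.1$ | $\sqrt2$ | $1.6$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Threshold for $\log S/\log P$ | $0.27$ | $1/2$ | $0.57$ | $2/3$ | $0.84$ |

In particular, for $S=4$ no stretch $K_2=(1+a)K$ with fixed $a>0$ is safe as $P$ grows. This is consistent with Theorem 3.6 of Zhou and Cong (2019), whose proof compares two upper bounds. It shows that the comparison does not extend to actual error floors, even up to a constant factor.

Part (b) also covers retuning. A scheme with step size $\gamma'$ needs $\gamma T/\gamma'$ steps to match the first term of (3.1). The conditions in (b) say that during these steps it uses no more data than K-AVG, and $r$ times fewer global reductions.

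Below the threshold, a bounded number of local reductions per global round suffices. Above it, neither more local reductions nor adaptive timing helps.

For non-convex classes with $2\gamma K_2\|C\|\le1$ and $K\le K_2$, Lemma 2 below gives the bound in (a) for the ratio of the two guarantees (3.1).

### 3.4 Small Step Sizes Allow a Polynomial Exchange Rate

The example in Theorem 3.2 has $L\gamma K$ of order $\log P$, whereas Theorem 3.6 of Zhou and Cong (2019) requires $L\gamma K_2=O(1)$. To treat smaller steps, let $R_\kappa$ be the supremum defining $R$, restricted to $L\gamma K\le\kappa$.

**Theorem 3.3.** *For every $\epsilon>0$ there is a constant $c$ with the following property. Suppose that $\kappa\le P^{-\epsilon}$, $K\ge c$, $K_1\le K/2$ and $K_2=rK$ with $1\le r\le1/\kappa$. Then $R_\kappa$ is within a factor $c$ of*
$$1+\frac1S\max_{j=1,3,5,\dots}r^j\min\{1,P\kappa^j\}.\tag{3.3}$$

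The proof is in Section 5.3. Up to constants, the largest safe stretch is therefore
$$\min_{j=1,3,5,\dots}\max\big\{S^{1/j},\ (S/P)^{1/j}/\kappa\big\}.$$
At $\kappa=P^{-1/j}$ with $j$ odd, this equals $S^{1/j}$. So the rate $S$ is correct at $\kappa=1/P$, where the classical drift term is comparable to the noise term. For longer intervals it can be far too optimistic.

### 3.5 Short Intervals Cannot Be Stretched

**Theorem 3.4.** *For every $K$ there is a $1$-strongly convex, $7$-smooth problem on $\mathbb R^K$ such that, for all $\gamma\le1/7$ and all $B,P,S$:*

1. *K-AVG has floor at most $5\gamma/(PB)$;*
2. *every scheme of global frequency at most $1/(K+1)$ has floor at least*
$$\frac{\gamma^{2K}}{72^2(K+1)^4SB}.$$

The proof is in Section 5.4. On this problem the floor of K-AVG tends to zero as learners are added, while the floor of Hier-AVG with $K_2=K+1$ and fixed $S$ does not. This holds for arbitrarily small step sizes.

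For $\gamma=1/7$ and $K=o(\log P)$, the ratio of the floors is at least $P^{1-o(1)}/S$. Hence the order $\log P$ in the hypothesis of Theorem 3.2(a) cannot be lowered.

## 4 Conclusion

We determined how far local reductions allow the global interval to be stretched when Hier-AVG must keep up with K-AVG on every stable class. For long intervals the rate is $\sec(\frac\pi2\log S/\log P)$, and no adaptive averaging scheme does better. Rates polynomial in $S$ return when the step size is polynomially small.

The lower bounds hold on single problems, while the upper bounds on $R$ compare worst cases within each class. The secant law is asymptotic in $P$, so it makes no prediction for the experiments of Zhou and Cong (2019), where $P\le64$. We leave open the behavior exactly at the threshold and in the range $K=\Theta(\log P)$.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

**Part (a).** Put
$$\bar g_t=\frac1P\sum_j\nabla F(w_t^j),\qquad D_t^2=\frac1P\sum_j\mathbb E\|C(w_t^j-\bar w_t)\|^2 .$$
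The quadratic part cancels in $\bar g_t-\nabla F(\bar w_t)$, so $\mathbb E\|\bar g_t-\nabla F(\bar w_t)\|^2\le D_t^2$. Assumption 1 gives
$$F(w+x)\le F(w)+\langle\nabla F(w),x\rangle+\tfrac12x^\top(H+\|C\|I)x .$$
Apply this to the step from $\bar w_t$ to $\bar w_{t+1}$. Since $L\gamma\le1$,
$$\begin{aligned}\mathbb E[F(\bar w_{t+1})-F(\bar w_t)]&\le-\gamma\,\mathbb E\langle\nabla F(\bar w_t),\bar g_t\rangle+\tfrac\gamma2\mathbb E\|\bar g_t\|^2+\tfrac\gamma2E_0\\&\le-\tfrac\gamma2\mathbb E\|\nabla F(\bar w_t)\|^2+\tfrac\gamma2(D_t^2+E_0).\end{aligned}\tag{5.1}$$

It remains to bound $D_t$. Let $X_t,Z_t,Q_t$ be the $P\times d$ matrices whose $j$-th rows are $w_t^j-\bar w_t$, $\zeta_t^j$ and $\nabla\psi(w_t^j)-\nabla\psi(\bar w_t)$. Then
$$X_{t+1}=(W_t-J)(X_tA-\gamma Z_t-\gamma Q_t).$$
Let $t_0\le t$ be the latest multiple of $K_2$. As $X_{t_0}=0$,
$$X_tC^\top=-\gamma\sum_{s=0}^{t-t_0-1}G_s(Z_{t-1-s}+Q_{t-1-s})A^sC^\top,\qquad G_s=W_{t-1}\cdots W_{t-1-s}-J .$$
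Each $G_s$ is $I-J$ or $\Pi-J$, so $\|G_s\|\le1$ and $\|G_s\|_F^2\le P$. For $s\ge K_1-1$ it is $\Pi-J$, and then $\|G_s\|_F^2\le P/S$.

Errors from different steps or learners are uncorrelated. Hence the sum of the $Z$ terms has expected squared Frobenius norm at most $PV_*$, where
$$V_*=V(K_1-1)+V(K_2-1)/S.$$
Also $\mathbb E\|Q_t\|_F^2\le PD_t^2$. Minkowski's inequality and the hypothesis on $\|C\|$ give
$$D_t\le\sqrt{V_*}+\gamma\|C\|\sum_{s=0}^{t-t_0-1}(1-\gamma\mu)^sD_{t-1-s}\le\sqrt{V_*}+\tfrac12\max_{t'<t}D_{t'} .$$
By induction $D_t^2\le4V_*$. Summing (5.1) proves (3.1).

**Part (b).** Both problems use additive $N(0,\Sigma)$ noise.

For the last claim take $\psi=0$. Under any scheme $\bar w_{t+1}=A\bar w_t-\gamma\bar\zeta_t$, so the floor is
$$\frac{\gamma}{PB}\operatorname{tr}\big(H(2I-\gamma H)^{-1}\Sigma\big)\ge\frac{\gamma\operatorname{tr}(H\Sigma)}{2PB}\ge\frac{E_0}3 .$$

For (3.2), the following lemma handles adaptivity.

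**Lemma 1.** *Let $X$ be a centered Gaussian vector with $\mathbb E\|X\|^2=\sigma^2$, and let $X'$ be independent of $X$. Every event $\mathcal A$ of probability $p$ satisfies $\mathbb E[\|X+X'\|\mathbf 1_{\mathcal A}]\ge p^2\sigma/8$.*

*Proof.* Assume $p,\sigma>0$, and let $\sigma_i^2$ be the eigenvalues of the covariance of $X$. Conditioning on $X'$, for $\lambda>0$ we have
$$\mathbb Ee^{-\lambda\|X+X'\|^2}\le\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\le(2\lambda\sigma^2)^{-1/2}.$$
Markov's inequality with $\lambda=1/(2\tau^2\sigma^2)$ gives $\Pr(\|X+X'\|\le\tau\sigma)\le2\tau$. The expectation is thus at least $\tau\sigma(p-2\tau)$. Take $\tau=p/4$. ∎

Choose unit vectors $v,e$ with $Cv=\|C\|e$, and define
$$\phi(y)=\langle e,y\rangle\|y\|,\qquad\psi(w)=\frac{\phi(Cw)}{3\|C\|}.$$
With $\hat y=y/\|y\|$, we have $\nabla\phi(y)=\|y\|e+\langle e,y\rangle\hat y$. This extends continuously by $0$ at the origin. Elsewhere the Hessian is
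$$e\hat y^\top+\hat ye^\top+\langle e,\hat y\rangle(I-\hat y\hat y^\top),$$
which has norm at most $3$. Therefore Assumption 1 holds, and
$$\|\nabla\psi(w)\|\le\|Cw\|,\qquad\langle v,\nabla\psi(w)\rangle\ge\tfrac13\|Cw\|.\tag{5.2}$$

Stability gives $\|w-\gamma\nabla F(w)\|\le(1-\gamma\mu/2)\|w\|$. A doubly stochastic matrix does not increase $\sum_j\|w^j\|$. Hence $\sum_j\mathbb E\|w_t^j\|$ is bounded in $t$.

Let $Y_t=P^{-1}\sum_j\mathbb E\|Cw_t^j\|$, and write $\operatorname{avg}$ for the mean over $t<T$. By (5.2),
$$\mathbb E\langle v,\bar w_{t+1}-\bar w_t\rangle\le\gamma\,\mathbb E\|H\bar w_t\|-\tfrac\gamma3Y_t .$$
The left side has bounded partial sums. Moreover $\|\nabla\psi(w)\|\le\frac12\|Hw\|$, so $\|Hw\|\le2\|\nabla F(w)\|$. Thus
$$\operatorname{avg}\mathbb E\|\nabla F(\bar w_t)\|\ge\tfrac16\operatorname{avg}Y_t-o(1).\tag{5.3}$$

Now fix a node $\mathcal G$, with mean iterate $m_t$ and mean error $z_t$. Let $\mathcal A$ be the event that it is inactive at steps $t,\dots,t+n-1$. On $\mathcal A$ the averaging preserves the mean of this node, so
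$$Cm_{t+n}=CA^nm_t+X-\gamma\sum_{s<n}CA^s\,\frac1S\sum_{j\in\mathcal G}\nabla\psi(w^j_{t+n-1-s}),$$
where $X=-\gamma\sum_{s<n}CA^sz_{t+n-1-s}$. The vector $X$ is Gaussian and independent of $m_t$, with $\mathbb E\|X\|^2=V(n)/S$. Lemma 1 and (5.2) give
$$\frac{\Pr(\mathcal A)^2}8\sqrt{\frac{V(n)}S}\le\frac1S\sum_{j\in\mathcal G}\mathbb E\Big[\|Cw^j_{t+n}\|+\gamma\|C\|\sum_{s<n}(1-\gamma\mu)^s\|Cw^j_{t+n-1-s}\|\Big].$$

Average this over nodes and over $t<T$. By a union bound, the mean of $\Pr(\mathcal A)$ is at least $1-n\rho-o(1)$. By stability, the mean of the right side is at most $\frac32\operatorname{avg}Y_t+o(1)$. With Jensen's inequality and (5.3), we obtain
$$\operatorname{avg}\mathbb E\|\nabla F(\bar w_t)\|\ge\frac{(1-n\rho)^2}{72}\sqrt{\frac{V(n)}S}-o(1).$$
Squaring and using Jensen's inequality again proves (3.2). ∎

Applied to K-AVG on a stable class, with each learner viewed as a node, the theorem yields
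$$\mathcal E_K\le E_0+4V(K-1),\tag{5.4}$$
$$E_0+V(n)\le\big(3+72^2(1-n/K)^{-4}\big)\,\mathcal E_K\qquad(n<K).\tag{5.5}$$

### 5.2 Proof of Theorem 3.2

We first limit how fast $V$ can rise.

**Lemma 2.** *Let $0<\delta\le1/10$, $m=\lceil\log P\rceil$ and $m/\delta\le n\le n'$. If $L\gamma\le1$ and $2\|C\|\le\max\{\mu,1/(\gamma n)\}$, then*
$$V(n')\le\frac{9m^2n'}{\delta n}\,P^{\theta(r')}\,\big(E_0+V(n)\big),\qquad r'=\frac{n'}{(1-7\delta)n}.$$

*Proof.* Put $U=E_0+V(n)$. For a real matrix $Z$ with $\|Z\|_F=1$, define
$$f(s)=\gamma\sqrt{\frac n{BU}}\ \operatorname{tr}\big(Z^\top CA^s\Sigma^{1/2}\big).$$
Since $A\succ0$, this function is entire and is real on the real line. By the definition of $V$,
$$\sum_{k=0}^{n-1}f(k)^2\le n.$$
For $\operatorname{Re}s\ge\delta n$, inequality (2.1) gives
$$|f(s)|^2\le P\,\gamma n\|C\|\,e^{-2\gamma\mu\delta n}\le P/\delta.\tag{5.6}$$
The last step uses either $\gamma n\|C\|\le\frac12$, or $\|C\|\le\mu/2$ together with $xe^{-2\delta x}\le1/\delta$.

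*Step 1: from integers to an interval.* Let $\ell=\lfloor\delta n/m\rfloor\ge\delta n/(2m)$. Some residue class modulo $\ell$ contributes at most $n/\ell\le2m/\delta$ to $\sum_{k<n}f(k)^2$.

Fix a real $s\in[5\delta n,(1-2\delta)n]$. Interpolate $f$ at $2m$ consecutive members of this residue class, chosen so that $s$ lies between the middle two. These points lie within $\delta n$ of $s$, hence in $[4\delta n,(1-\delta)n]$.

Every Lagrange basis polynomial has modulus at most $1$ at $s$. To see this, rescale the points to $-m+1,\dots,m$, and assume by symmetry that $s$ becomes $x\in[0,\frac12]$. The numerator of the $k$-th basis polynomial is at most
$$\prod_{i\ne0}|x-i|=(m-x)\prod_{i=1}^{m-1}(i^2-x^2)\le m!\,(m-1)!.$$
Its denominator has modulus $(m-k)!\,(m-1+k)!\ge m!\,(m-1)!$.

By the Cauchy–Schwarz inequality, the interpolant has modulus at most $2m/\sqrt\delta$ at $s$. By (5.6) and Cauchy's estimate on discs of radius $3\delta n$, the interpolation remainder is at most
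$$\sqrt{P/\delta}\,(3\delta n)^{-2m}(\delta n)^{2m}\le1/\sqrt\delta .$$
Hence $|f|\le b:=3m/\sqrt\delta$ on $[5\delta n,(1-2\delta)n]$.

*Step 2: beyond the interval.* Use the variable $z=(s-5\delta n)/((1-7\delta)n)$ on the domain
$$\Omega=\{\operatorname{Re}z>0\}\setminus(0,1].$$
The function $\omega(z)=\frac2\pi\operatorname{Re}\arccos(1/z)$ is harmonic on $\Omega$ with values in $[0,1]$. It tends to $0$ on $(0,1]$ and to $1$ at nonzero points of the imaginary axis.

By Step 1 and (5.6), the subharmonic function $\log|f/b|-\frac12\omega\log P$ is bounded above. Its upper limit is at most $0$ at every boundary point except possibly $0$ and $\infty$. The extended maximum principle allows finitely many such exceptions for a function bounded above (Ransford, 1995, Theorem 3.6.9). So the function is nonpositive on $\Omega$.

For $n\le s<n'$ we have $1<z\le r'$, and therefore $f(s)^2\le b^2P^{\theta(r')}$. Taking the supremum over $Z$ for each $s$ and summing gives
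$$V(n')\le U+\frac{n'-n}{n}\,Ub^2P^{\theta(r')}\le\frac{n'}n\,Ub^2P^{\theta(r')}.\qquad∎$$

**Part (a).** Choose $\delta\le1/10$ with $\theta(r/(1-9\delta))<\theta(r)+\eta$. Put $n=\lfloor(1-\delta)K\rfloor$ and $n'=\lceil rK\rceil$. For $c$ large we have $n\ge\max\{K_1,m/\delta\}$ and $r'\le r/(1-9\delta)$. By (3.1),
$$\mathcal E_{\rm Hier}\le4\big(E_0+V(n)\big)+4V(n')/S .$$
Apply Lemma 2 and then (5.5). For large $P$, the strict inequality in the choice of $\delta$ absorbs the constants and the factor $m^2$ in the second term. This proves (a).

For part (b) we need a response that nearly attains Lemma 2.

**Lemma 3.** *Let $1<r_0<r_1<r$. For every sufficiently small $h>0$ there is $c_0>0$ such that the following holds for all large $P$ and all $K$. With $d=\lceil h^{-2}\log P\rceil$, there are real numbers $b_1,\dots,b_d$ with $\sum_k|b_k|\le1$ for which $g(s)=\sum_kb_ke^{-2hks/K}$ satisfies*

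1. $|g(s)|\le2P^{-1/2}$ *for* $0\le s\le K$;
2. $g(s)\ge-2P^{-1/2}$ *for all* $s\ge0$;
3. $g(s)\ge c_0P^{(\theta(r_0)-1)/2}$ *for* $r_1K\le s\le rK$.

*Proof.* The cosine maps the strip $|\operatorname{Re}\varphi|<\pi/2$ onto the right half-plane, identifying only $\varphi$ with $-\varphi$. An even analytic function on the strip is therefore an analytic function of $\cos\varphi$. Hence
$$\Psi(z)=P^{-1/2}\cosh\Big(\frac{\log P}\pi\arccos\frac1z\Big)$$
is analytic on $\operatorname{Re}z>0$. Since $|\cosh y|\le e^{|\operatorname{Re}y|}$, we have $|\Psi|\le1$ there.

For $0<z\le1$ the arccosine is purely imaginary, so $\Psi(z)$ is real and $|\Psi(z)|\le P^{-1/2}$. For $z\ge1$ we have $\Psi(z)\ge\frac12P^{(\theta(z)-1)/2}$.

Put $\tau=\tanh(h(h+1))$, and take $h$ so small that $\tanh(h(h+r_1))\ge r_0\tau$. On the unit disc, expand
$$\Psi\Big(\frac{1-x}{\tau(1+x)}\Big)=\sum_{k\ge0}a_kx^k .$$
The coefficients are real, and $|a_k|\le1$ by Cauchy's estimate. Let $q=e^{-2h^2}$ and $b_k=(1-q)q^ka_{k-1}$, so that $\sum_k|b_k|\le1$.

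Substitute $x=qe^{-2hs/K}$, for which $(1-x)/(1+x)=\tanh(h(h+s/K))$. For all $s\ge0$ this gives
$$\Big|g(s)-(1-q)\,x\,\Psi\Big(\frac{\tanh(h(h+s/K))}\tau\Big)\Big|\le q^{d}\le P^{-2}.$$
The argument of $\Psi$ lies in $(0,1]$ for $s\le K$, exceeds $1$ for $s>K$, and is at least $r_0$ for $s\ge r_1K$. Also $x\ge qe^{-2hr}$ for $s\le rK$. The three claims follow. ∎

**Part (b).** Choose $1<r_0<r_1<r_2<r_3<r$ with $\theta(r_0)>\theta(r)-\eta$. Apply Lemma 3 with
$$h\le\min\{1,(r_3-r_2)^2/(2r_3)\}.$$
Below, $\lesssim$ and $\gtrsim$ hide constants depending only on $r$ and $\eta$. We may assume $K\ge3hd$.

Define
$$H=\gamma^{-1}\operatorname{diag}\big(1-e^{-2hk/K}\big)_{k=1}^d,\qquad u_k=|b_k|^{1/2},\qquad v_k=\operatorname{sgn}(b_k)|b_k|^{1/2},$$
and take $C=\frac\mu2v^\top$ and $\Sigma=uu^\top$. This class is stable, and $v^\top A^su=g(s)$. Since $y/2\le1-e^{-y}\le y$ on $[0,1]$,
$$h\le\gamma\mu K\le2h,\qquad hd\le\gamma LK\le3hd .$$
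In particular $L\gamma\le1$ and $L/\mu\le3d$. By (5.4), (2.1) and claim 1,
$$\mathcal E_K\le\frac{\gamma L}{PB}+\frac{4\gamma^2\mu^2K}{PB}\lesssim\frac{\gamma\mu\log P}{PB}.\tag{5.7}$$

Now consider a step size $\gamma'\le1/L$. Put
$$A'=I-\gamma'H,\qquad\tilde g(s)=v^\top(A')^su,\qquad K'=\gamma K/\gamma',\qquad n=\lceil r_3K'\rceil .$$
Then $|\tilde g|\le1$ and $K'\ge\gamma LK\ge h^{-1}\log P$. We claim that
$$\sum_{s<n}\tilde g(s)^2\gtrsim K'P^{\theta(r_0)-1}.\tag{5.8}$$

*Case $\gamma'\le\gamma$.* Let $p=\gamma'/\gamma$. Then $A'=(1-p)I+pA$, so $\tilde g(s)=\mathbb E\,g(\mathrm{Bin}(s,p))$. For $r_2K'\le s<r_3K'$, this binomial variable has mean in $[r_2K,r_3K]$ and variance at most $r_3K$. For large $K$ it lies in $[r_1K,rK]$ with probability at least $\frac12$. Claims 2 and 3 then give $\tilde g(s)\gtrsim P^{(\theta(r_0)-1)/2}$, which proves (5.8).

*Case $\gamma'>\gamma$.* Let $p=\gamma/\gamma'$. Now $g(s)=\mathbb E\,\tilde g(\mathrm{Bin}(s,p))$. For $s\le r_2K$ the mean is at most $r_2K'$, and the Chernoff bound gives
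$$\Pr(\mathrm{Bin}(s,p)\ge n)\le\exp\Big(-\frac{(r_3-r_2)^2}{2r_3}K'\Big)\le\frac1P .$$
By Jensen's inequality,
$$g(s)^2\le\frac1P+\sum_{k<n}\Pr(\mathrm{Bin}(s,p)=k)\,\tilde g(k)^2 .$$
Sum over $r_1K\le s\le r_2K$, and use $\sum_{s\ge0}\Pr(\mathrm{Bin}(s,p)=k)=1/p$. Since $pK=K'$, claim 3 gives (5.8).

Finally, take the problem of Theorem 3.1(b), which does not depend on $\gamma'$ or $B'$. The global frequency is at most $\rho=1/(rK')$, so $1-n\rho\gtrsim1$. By (3.2) and (5.8), the floor of the scheme is at least a constant times
$$\frac{\gamma'^2\mu^2K'}{SB'}P^{\theta(r_0)-1}\ \gtrsim\ \frac{\gamma'\mu}{SB'}P^{\theta(r_0)-1}\ \ge\ \frac{\gamma\mu}{SB}P^{\theta(r_0)-1}.$$
By (5.7), this is $\gtrsim P^{\theta(r_0)}\mathcal E_K/(S\log P)$. For large $P$ the claim follows. ∎

### 5.3 Proof of Theorem 3.3

Let $m\ge0$ be the least integer with $P\kappa^{2m+1}\le1$. It is bounded in terms of $\epsilon$, and hidden constants here depend only on $\epsilon$. Since $1\le r\le1/\kappa$, the maximum in (3.3) is attained at $j=2m+1$ or, if $m\ge1$, at $j=2m-1$.

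**Upper bound.** For $0\le x\le1$ and integers $s,k\ge0$, Taylor's theorem gives
$$\Big|(1-x)^s-\sum_{i<k}\binom si(-x)^i\Big|\le(sx)^k,\tag{5.9}$$
with the convention $0^0=1$. Taking $k=m$, we can write $CA^s\Sigma^{1/2}=p(s)+e(s)$. Here $p$ is a matrix polynomial of degree less than $m$, and $\|e(s)\|_F\le\|C\|\sqrt M(L\gamma s)^m$. By (2.1), for every $n'$,
$$\frac{\gamma^2}B\sum_{s<n'}\|e(s)\|_F^2\le PE_0\,(L\gamma n')^{2m+1}.\tag{5.10}$$
For $n=\lfloor K/2\rfloor$ in place of $n'$, the right side is at most $E_0$. Hence
$$\frac{\gamma^2}B\sum_{s<n}\|p(s)\|_F^2\le2\big(E_0+V(n)\big).$$

If $m=0$ then $p=0$. Otherwise let $\ell=\lfloor n/m\rfloor$. One of the progressions $a,a+\ell,\dots,a+(m-1)\ell$ with $0\le a<\ell$ carries at most a fraction $1/\ell$ of the last sum. Its Lagrange basis polynomials are bounded by $(K_2/\ell)^{m-1}$ on $[0,K_2]$. Therefore
$$\sum_{s<K_2}\|p(s)\|_F^2\le m\,(K_2/\ell)^{2m-1}\sum_{s<n}\|p(s)\|_F^2 .$$
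Together with (5.10) for $n'=K_2$, this gives
$$V(K_2)\lesssim\big(\mathbf 1_{m\ge1}\,r^{2m-1}+P(r\kappa)^{2m+1}\big)\big(E_0+V(n)\big).$$
Since $K_1\le n$, the upper bound follows from (3.1) and (5.5).

**Lower bound.** Let $\Lambda$ be the adjacency matrix of the path on $k+1$ vertices. Consider the *chain class*
$$H=4I-\Lambda,\qquad C=e_{k+1}^\top,\qquad\Sigma=e_1e_1^\top.\tag{5.11}$$
It has $\mu\ge2$ and $\|C\|=1$, so it is stable. Also $L\le7$ and $E_0=5\gamma/(PB)$.

Take $\gamma=\kappa/(7K)$ and $j=2k+1$ with $k\le m$. For $s\le K_2$,
$$\frac37\binom sk\gamma^k\le e_{k+1}^\top A^se_1\le(7\gamma s)^k.$$
The right inequality follows from (5.9), because $e_{k+1}^\top H^ie_1=0$ for $i<k$. For the left one, expand $A^s=((1-4\gamma)I+\gamma\Lambda)^s$ into entrywise nonnegative terms. Keep the term with $\Lambda^k$, and use $(1-4\gamma)^s\ge1-4\gamma s\ge\frac37$.

By (5.4), and by (3.2) with $n=\lfloor K_2/2\rfloor$,
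$$\mathcal E_K\lesssim\frac\gamma B\Big(\frac1P+\kappa^j\Big),\qquad\mathcal E_{\rm Hier}\gtrsim\frac\gamma{SB}(r\kappa)^j .$$
Their ratio is $\gtrsim S^{-1}r^j\min\{1,P\kappa^j\}$.

For the constant term in (3.3), take $k=K-1$ instead. Then $V(K-1)=0$, so $\mathcal E_K\le E_0\le3\mathcal E_{\rm Hier}$. ∎

### 5.4 Proof of Theorem 3.4

Use the chain class (5.11) with $k=K-1$, and the problem that Theorem 3.1(b) provides for (3.2). It is $1$-strongly convex and $7$-smooth.

The entry $e_K^\top A^se_1$ vanishes for $s<K-1$ and equals $\gamma^{K-1}$ for $s=K-1$. Hence $V(K-1)=0$ and $V(K)=\gamma^{2K}/B$. The first claim is (5.4). The second is (3.2) with $n=K$ and $\rho=1/(K+1)$. ∎
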